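\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\DeclareMathOperator*{\Res}{Res}
\DeclareMathOperator{\arsinh}{arsinh}
\def\Ai{{\rm Ai}}
\def\re{{\rm Re}\,}
\def\PP{\mathbb{P}}
\def\K{\mathcal{K}}
\def\cB{\mathcal{B}}
\def\cP{\mathcal{P}}
\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}
\def\one{\mathbf{1}}
\def\e{\epsilon}
\def\la{\lambda}
\def\vp{\varphi}

\begin{document}
\title{Spatial correlations of the flat 1D KPZ surface\\
conditioned to lie above a level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the surface of the continuous time TASEP with the flat
(alternating) initial condition, conditioned to have passed a level $m$
everywhere by time $t$. The condition is imposed on a window whose ends
are sent to infinity. For every integer $m\geq1$ and every $t>0$ we show
that the multi-point distribution of the heights at time $t$ is a
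Fredholm determinant with an explicit kernel. We then find its limits as
$t\to\infty$ with $m/t$ bounded. Sasamoto's Airy$_1$ limit survives the
conditioning when $(t/2-m)/t^{1/3}\to\infty$. When this ratio has a
finite limit $c$, a new stationary process appears. It is the Airy$_1$
process conditioned to stay below $c$, and its two-point distribution
factorizes at an exponential rate given by a cubic equation. When the
ratio tends to $-\infty$ we obtain the kernel of Dyson's Brownian motion
at an absorbing wall if $m/t\to1/2$, and a lattice version of it if $m/t$
has a larger limit. All limits are for finite-dimensional distributions.
\end{abstract}

A film deposited on a flat substrate becomes rough as it grows, and some
parts of it stay thinner than the average. In one dimension the
statistics of this roughness are shared by a large family of models, the
Kardar-Parisi-Zhang (KPZ) class \cite{KPZ}. At time $t$ the height
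fluctuates on the scale $t^{1/3}$ and is correlated over distances of
order $t^{2/3}$. Solvable members of the class have shown that the height
at one point follows the largest eigenvalue laws of random matrix theory
\cite{Jo,PS00}, and that a curved surface is described by the Airy$_2$
process \cite{PS02}.

For a flat substrate the spatial correlations were found by Sasamoto
\cite{Sa}. He wrote the multi-point distribution of the totally
asymmetric simple exclusion process (TASEP) as a Fredholm determinant and
computed the limiting kernel, which defines the Airy$_1$ process $A_1$.
Detailed derivations followed in \cite{BFPS,BFP}, and the one-point law
was identified with the GOE Tracy-Widom distribution in \cite{FS}. The
formula has since been extended to a barrier on a bounded interval
\cite{QR}, to general initial conditions \cite{MQR} and to several times
\cite{Liu}. The covariance of $A_1$ at distance $T$ is
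$e^{-(4/3+o(1))T^3}$ \cite{BBF}, and decorrelation at two different times
is studied in \cite{CP}.

Less is known about a film that has no thin spot over a region much longer
than $t^{2/3}$. In the usual sign convention this is the event that $A_1$
stays below a level $c$ on a long interval. Its probability has been
measured in liquid crystals \cite{TS} and computed numerically \cite{FF}.
The closest earlier work is that of Ferrari and Liu \cite{FL}, who proved
a formula for its exponential decay rate when $c\geq3/2$. Prolhac
\cite{Pr} noticed that this rate resembles a large deviation function of
the TASEP on a ring. These works concern the probability of the event. To
our knowledge the law of the surface on the event has not been determined,
either at finite time or in the limit. The formulas of \cite{Sa,QR,MQR}
give it only as a ratio of two determinants, both of which tend to zero as
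the interval grows.

In this article we compute the limit of this ratio. Both the finite time
formula for the flat surface and the limit theorem of \cite{Sa} turn out
to extend to the conditioned surface, for every level. We first prove the
finite time formula, then find its long time limits, and finally study the
new process that appears among them. Conditioning a determinantal formula
by a Schur complement is standard; see for instance \cite{BR}. The new
step is to compute this complement, which we reduce to a Hankel system
governed by an equation of Bethe ansatz type. Our separation of its roots
into an inner and an outer family follows the spirit of the
Borodin-Okounkov identity \cite{BO} and of the analysis of the ring by
Baik and Liu \cite{BL}.

The model is defined as follows. Particle $n\in\mathbb{Z}$ starts at site
$-2n$ and jumps one step to the right at rate one whenever that site is
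vacant. Let $Y_n$ be its number of jumps up to time $t$. Draw a descending
segment over each particle and an ascending one over each hole. A jump
lifts the segment of the particle by one unit, so $Y_n$ is the height of
the surface at that segment. We fix an integer $m\geq1$ and write
$H_n=Y_n-m$ for the height above the level $m$.

Throughout we use the variables
\begin{equation}
 w^*=2-w,\qquad \zeta=1-w,\qquad \la=ww^*=1-\zeta^2,\qquad
 S=e^{-t\zeta}\Big(\frac{w^*}{w}\Big)^m ,
\end{equation}
and write $f^*(w)=f(w^*)$. The map $w\mapsto\la$ identifies the half plane
$\re w<1$ with the plane cut along $[1,\infty)$, and $d\la=2\zeta\,dw$.
Our starting point is the formula of \cite{Sa}, in the form proved in
\cite[Theorems 2.1 and 2.2]{BFPS}. For $n_1<\cdots<n_d$ and integers
$X_j$ it reads
\begin{equation}
\label{known}
 \PP[H_{n_j}>X_j\ (j=1,\dots,d)]=\det(1-K_0)_{\{(n_j,x):\,x\leq X_j\}},
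\end{equation}
where
\begin{equation}
\label{K0}
 K_0(n,x;n',x')=\Res_{w=0}\;w^{-x-1}\la^{n-n'}
 \big(S\,(w^*)^{x'}-\one_{n<n'}\,w^{x'}\big)\,dw .
\end{equation}
To obtain this from \cite{BFPS}, take $-w/2$ as the integration variable,
take $x+m-2n$ as the position, and conjugate by $2^{x'-x}4^{n-n'}$.

We need some notation to describe the conditioned surface. The function
\begin{equation}
 \theta(v)=tv-2m\arctan v
\end{equation}
is convex on $[0,\infty)$, vanishes at $0$ and tends to infinity. For
$\sigma>0$ let $v_\sigma$ be the positive solution of
$\theta(v)=2\pi\sigma$, and put $\la_\sigma=1+v_\sigma^2$ and
$r=\la_{1/2}$. Let $\Gamma$ be the arc $|\la|=r$, $\re w\leq1$, run from
$1+iv_{1/2}$ to $1-iv_{1/2}$. For $x,x',k\geq1$ set
\begin{gather}
 \psi_x=w^{-x-1}-(w^*)^{-x-1},\qquad \vp_x=(w^*)^x-w^x,\\
 \Phi_k(x,x')=\Res_{w=0}\psi_x\la^{-k}w^{x'}dw
 =2^{-J-1}\left[\binom{J}{k-1}-\binom{J}{k-x'-1}\right].
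\label{Phi}
\end{gather}
Here $J=2k+x-x'-1$, and $\binom Jj=0$ unless $0\leq j\leq J$. Finally let
\begin{align}
 \Sigma_v(n,x;n',x')={}&-\one_{n<n'}\Phi_{n'-n}(x,x')\notag\\
 &+\frac2\pi\int_0^v(1+u^2)^{n-n'+\frac{x'-x-1}2}
 \sin\big((x+1)\arctan u\big)\sin(x'\arctan u)\,du .
\label{Sigma}
\end{align}

Our first main result is the following.
{\it Let $m\geq1$ and $t>0$, and let $n_1<\cdots<n_d$ and
$X_1,\dots,X_d\geq0$ be integers. Then
\begin{equation}
\label{main}
 \lim_{N_1,N_2\to\infty}
 \PP\big[H_{n_j}>X_j\ (j=1,\dots,d)\;\big|\;H_n>0\ (-N_1\leq n\leq N_2)\big]
 =\det(1-K).
\end{equation}
The determinant is taken on the finite set $\{(n_j,x):1\leq x\leq X_j\}$,
and
\begin{equation}
\label{K}
 K(n,x;n',x')=\Sigma_{v_{1/2}}(n,x;n',x')
 +\int_\Gamma\frac{dw}{2\pi i}\,\psi_x\,\vp_{x'}\,\la^{n-n'}\frac{S}{1-S}.
\end{equation}}

The proof starts with an exact formula for a finite window. By translation
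invariance we may take the window to be $1\leq n\leq N$. The determinants
(\ref{known}) are then finite ones. Indeed, suppose $x-n<-N-m$. The first
term of (\ref{K0}) vanishes, and the second vanishes unless $n'>n$ and
$x'-n'\leq x-n$. So a principal minor that contains such points has a zero
row, namely the row of one of them with the largest $n$. The probability
of the condition is therefore $\det(1-K_0)_W$, where
\[
 W=\{(n,x):1\leq n\leq N,\ n-N-m\leq x\leq0\}.
\]
This probability is positive. Hence the conditional probability in
(\ref{main}) equals $\det(1-K_N)$, where $1-K_N$ is the Schur complement
of the block $W$. Explicitly, fix $(n',x')$ with $x'\geq1$. There is a
unique $h$, equal to the unit mass at $(n',x')$ plus a function supported
on $W$, for which $U=(1-K_0)h$ vanishes on $W$. Then
$(1-K_N)(n,x;n',x')=U(n,x)$ for $x\geq1$. We compute this when $n>x$ and
$n'>x'$, which holds far from the ends of the window.

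Put $h_j=\sum_xh(j,x)w^x$, $U_j=\sum_xU(j,x)w^x$ and
$F=\sum_{j=1}^N\la^{-j}h_j$. By (\ref{K0}),
\begin{equation}
\label{U}
 U_j=\sum_{k=j}^N\la^{j-k}h_k-\la^jSF^*
\end{equation}
as Laurent series at $w=0$. No power below $w^{j-N-m}$ occurs here, so the
vanishing on $W$ means that $U_j=O(w)$. It follows that
$h_j=U_j-U_{j+1}/\la$ has no pole for $j<N$. Thus, with some constants
$a_k$ and $b_j$,
\[
 F=\la^{-n'}w^{x'}+\la^{-N}\sum_{k=1}^ma_kw^{-k}+\sum_{j=1}^Nb_j\la^{-j}.
\]
Let $\cP$ be the span of $\la^{-1},\dots,\la^{-m}$. For $1\leq k\leq m$ it
contains both $w^{-k}+(w^*)^{-k}$ and $(w^{-k}-(w^*)^{-k})/\zeta$. Hence
$\alpha=(F+F^*)/2$ contains only negative powers of $\la$, and
\[
 \beta=\frac{F-F^*}{\zeta}=\la^{-N}q_0-\la^{-n'}\frac{\vp_{x'}}{\zeta}
 \qquad\text{with }q_0\in\cP .
\]
Since $S^*=1/S$, the function
\begin{equation}
 \Omega=\frac\zeta4\,\frac{1+S}{1-S}
\end{equation}
is meromorphic in $\la$. Now $V=F-SF^*=U_1/\la$ is regular at $w=0$, and
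$V=(1-S)(\alpha+2\beta\Omega)$. As $S$ has a pole of order $m$, the
coefficients of $\la^0,\dots,\la^{m-1}$ in $\beta\Omega$ must vanish. To
express this, introduce
\begin{gather}
 B(f,g)=\Res_{\la=0}\,(\la/r)^{-N}fg\,\Omega\,d\la,\\
 f_1=(\la/r)^{n}\,\psi_x/\zeta,\qquad
 f_2=(\la/r)^{N-n'}\vp_{x'}/\zeta,\qquad q=r^{n'-N}q_0 .
\end{gather}
Both $f_1$ and $f_2$ are polynomials in $\la$. We have obtained the Hankel
system
\begin{equation}
\label{hankel}
 B(u,q-f_2)=0\qquad\text{for all }u\in\cP .
\end{equation}

Because $U_n$ is regular at $w=0$, we have
$U(n,x)=\Res_{w=0}\psi_xU_n\,dw$. We insert (\ref{U}) in this residue. The
first term of (\ref{U}) is
\[
 \one_{n\leq n'}\la^{n-n'}w^{x'}+\tfrac12\la^{n-N}q_0\zeta
\]
plus a polynomial in $1/\la$. The polynomial does not contribute, since
$\psi_x/\zeta$ is a combination of $\la^{-2},\dots,\la^{-x-1}$. The second
term of (\ref{U}) is $\la^n(\beta\zeta-V)S/(1-S)$. The part containing $V$
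is $O(w^n)$ and does not contribute either, since $n>x$. Collecting the
rest and writing $G=\psi_x\vp_{x'}\la^{n-n'}$, we find
\begin{equation}
\label{KN}
 K_N(n,x;n',x')=-\one_{n<n'}\Phi_{n'-n}(x,x')
 +\Res_{w=0}\frac{GS}{1-S}\,dw-r^{n-n'}B(f_1,q).
\end{equation}
Only the last term depends on the window.

To analyze it we locate the poles of $\Omega$. Put $E=e^{t\zeta/2}w^m$, so
that $S=E^*/E$ and $EE^*=\la^m$, and let $D=(E-E^*)/\zeta$. This is an
entire function of $\la$ of order $1/2$, and $D(0)\neq0$. We have
$\Omega=(E+E^*)/4D$ and $(E+E^*)^2=\zeta^2D^2+4\la^m$. So the poles of
$\Omega$ are the zeros of $D$, with the same multiplicities. Write
$\zeta=a+ib$ with $a\geq0$. From $|w^*|^2-|w|^2=4a$ we get
\begin{equation}
\label{modS}
 \log|S|=-ta+m\arsinh(2a/|\la|),
\end{equation}
while $S=e^{-i\theta(v)}$ at $\zeta=iv$. Let
$\la_0=\lim_{\sigma\downarrow0}\la_\sigma$. Since
$\theta'(v_\sigma)=t-2m/\la_\sigma$ is positive, $\la_0\geq2m/t$. Thus
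$|S|<1$ whenever $|\la|>\la_0$ and $a>0$. The zeros of $D$ in
$|\la|>\la_0$ are therefore exactly $\la_1,\la_2,\dots$. They are simple,
and the residue of $\Omega$ at $\la_k$ is $\rho_k=v_k^2/\theta'(v_k)$.

To count the other zeros, take $0<\sigma<1$ and consider on the circle
$|\la|=\la_\sigma$ the function
\[
 g=g_0+\log(1-S),\qquad g_0=t\zeta/2-m\log(1+\zeta)-\log\zeta ,
\]
with principal logarithms. It satisfies $e^g=D/\la^m$. At
$\zeta=\pm iv_\sigma$ the imaginary parts of its two terms are
$\pm(\theta-\pi)/2$ and $\mp(\theta-\pi)/2$. So $g$ is continuous across
the cut, and $D$ has exactly $m$ zeros $\eta_1,\dots,\eta_m$ in
$|\la|\leq\la_0$, counted with multiplicity. We call them the inner roots
and put $p(\la)=\prod_j(1-\eta_j/\la)$. By Hadamard's factorization
theorem,
\begin{equation}
\label{had}
 D={\rm const}\cdot\la^m\,p(\la)\prod_{k\geq1}(1-\la/\la_k).
\end{equation}
Hence $\log p$ is the Cauchy integral of $g$ outside the circle.
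Collapsing the contribution of $g_0$ onto the cut gives, for
$|\la|>\la_\sigma$,
\begin{equation}
\label{logp}
 \log p(\la)=\oint_{|\eta|=\la_\sigma}\frac{d\eta}{2\pi i}\,
 \frac{\log(1-S)}{\la-\eta}
 +\int_1^{\la_\sigma}\frac{d\eta}{2\pi}\,
 \frac{\theta(\sqrt{\eta-1})-\pi}{\la-\eta}.
\end{equation}

We also record the shape of a circle $|\la|=1+v^2$ in the variable
$\zeta$. Its equation is $b^2=\sqrt{(1+v^2)^2+4a^2}-1-a^2$, so
\begin{equation}
\label{geom}
 \Big|b\,\frac{db}{da}\Big|\leq a,\qquad |b^2-v^2|\leq a^2,\qquad
 v\leq|\zeta|\leq v+2a .
\end{equation}
If $v$ is bounded, then also $|\zeta|^2=|1-\la|\asymp v^2+|\arg\la|$,
where $\asymp$ means that the ratio is bounded above and below.

Now fix $m,t$ and take $v=v_{k+1/2}$ with $k\to\infty$. On this circle
$S=(-1)^me^{-t\zeta}(1+o(1))$. By (\ref{geom}), $S=-e^{-ta}+o(1)$ for
$a\leq1$, and $|S|\leq e^{-t}+o(1)$ for $a\geq1$. So
$\Omega=O(|\la|^{1/2})$ on these circles. If $f,g$ are Laurent polynomials
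with $\la^{-N}fg=O(\la^{-2})$ at infinity, the residue theorem gives
\begin{equation}
\label{split}
 -B(f,g)=B_0(f,g)+\sum_{k\geq1}\omega_kf(\la_k)g(\la_k),\qquad
 \omega_k=\rho_k(r/\la_k)^N .
\end{equation}
Here $B_0(f,g)$ is the sum of the residues of
$(\la/r)^{-N}fg\,\Omega\,d\la$ at the inner roots. The condition at
infinity holds for the pairs in (\ref{hankel}) and (\ref{KN}).

The form $B_0$ can be inverted by interpolation. For $f$ holomorphic near
the inner roots, let $If$ be $p$ times the sum of the principal parts of
$f/p$ at these roots. That is,
\[
 If(\la)=p(\la)\sum_{\rm inner}\Res\frac{f(\eta)\,d\eta}{p(\eta)(\la-\eta)} .
\]
Then $If\in\cP$, $Iu=u$ for $u\in\cP$, and $B_0(If,g)=B_0(f,g)$. The
product $p\Omega$ is regular and nonzero at the inner roots, so we may
define
\[
 R_l=I\left[\frac{p(\la_l)\,(\la/r)^N}{p(\la)\Omega(\la)(\la_l-\la)}\right],
 \qquad l\geq1 .
\]
By construction $B_0(R_l,f)=If(\la_l)$. We take first $u=R_l$ and then
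$u=If_1$ in (\ref{hankel}), and use (\ref{split}). The result is
\begin{align}
 q(\la_l)&=If_2(\la_l)-\sum_k\omega_kR_l(\la_k)\,(q-f_2)(\la_k),
\label{eqq}\\
 -B(f_1,q)&=B_0(f_1,f_2)+\sum_k\omega_k\big[f_1q-(q-f_2)\,If_1\big](\la_k).
\label{eqB}
\end{align}

If the sum in (\ref{eqB}) is dropped, (\ref{KN}) becomes
\begin{equation}
\label{Kres}
 -\one_{n<n'}\Phi_{n'-n}(x,x')+\Res_{w=0}\frac{GS}{1-S}\,dw
 +\sum_{\rm inner}\Res\frac{G\,\Omega}{\zeta^2}\,d\la .
\end{equation}
This is the kernel $K$. To see it, note that
$G\Omega\zeta^{-2}d\la=G\big(\frac S{1-S}+\frac12\big)dw$. So the last two
terms of (\ref{Kres}) add up to
\[
 \int_\Gamma\frac{dw}{2\pi i}\,G\Big(\frac S{1-S}+\frac12\Big)
 -\frac12\Res_{w=0}G\,dw
 =\int_\Gamma\frac{dw}{2\pi i}\frac{GS}{1-S}
 -\frac12\int_{1-iv_{1/2}}^{1+iv_{1/2}}\frac{dw}{2\pi i}\,G .
\]
With $w=1+iu$ the final term is the integral term of (\ref{Sigma}).

It remains to bound the sum in (\ref{eqB}). For later use we do this in
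two situations at once. Put $c_t=(t/2-m)/t^{1/3}$.
\begin{itemize}
\item[(A)] $m$ and $t$ are fixed, and $\e=1$.
\item[(B)] $t\to\infty$, $c_t\to c\in\mathbb{R}$, and $\e=t^{-1/3}$.
\end{itemize}
Suppose that $\e x$, $\e x'$ and $\e^2|n-n'|$ are at most $M$, and let
$L=\e^2\min(n,n',N-n,N-n')$. Below, $C$ and $\delta$ are positive
constants that may change from line to line. They depend on $M,m,t$ in
(A). In (B) they depend on $M$ and $c$, and $t$ is taken large. We claim
that for $L\geq C$
\begin{equation}
\label{window}
 |K_N(n,x;n',x')-K(n,x;n',x')|\leq C\e\,e^{-\delta L}.
\end{equation}

First, for fixed $0<\sigma<\sigma'$ we have $v_\sigma\asymp\e$ and
$\la_{\sigma'}-\la_\sigma\asymp\e^2$. Moreover
\begin{equation}
\label{Sbound}
 |S|\leq Ce^{-\delta|\zeta/\e|^3},\qquad|1-S|\geq\delta
 \qquad\text{on }|\la|=\la_{1/4}\text{ and on }|\la|=r .
\end{equation}
All this is clear in (A). In (B) we have, locally uniformly,
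\begin{equation}
\label{limits}
 \theta(\e y)\to\vartheta(y)=y^3/3+2cy,\qquad
 S\big|_{\zeta=\e z}\to\cS(z)=e^{z^3/3-2cz}.
\end{equation}
Hence $v_\sigma/\e$ tends to the positive solution $y_\sigma$ of
$\vartheta(y)=2\pi\sigma$. On $|\la|=\la_\sigma$, (\ref{modS}) gives
$\log|S|\leq-m(u-\arsinh u)$ with $u=2a/\la_\sigma$. This is at most
$-\delta ta^3$, and with (\ref{geom}) it proves the first bound in
(\ref{Sbound}). The second then needs checking only for bounded
$\zeta/\e$. There the circle tends to the curve $\re z^2=-y_\sigma^2$,
$\re z\geq0$, on which
\[
 \log|\cS|=-\re z\,\big(\tfrac23(\re z)^2+\vartheta'(y_\sigma)\big).
\]
Since $\cS(\pm iy_\sigma)=e^{\mp2\pi i\sigma}$, we have $\cS\neq1$ on this
curve, and (\ref{Sbound}) follows.

Next we show that
\begin{equation}
\label{pbound}
 |p|\asymp1\ \text{ on }|\la|\geq r,\qquad
 \Big|\frac{1-S}{\zeta p}\Big|\leq\frac C\e\ \text{ on both sides of }[1,r].
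\end{equation}
Take $\sigma=1/4$ in (\ref{logp}). The absolute values of both numerators
have integral $O(\e^2)$, and $|\la-\eta|\geq\delta\e^2$. This gives the
first statement. By (\ref{had}), the quantity in the second equals
${\rm const}\cdot\la^{m/2}\prod_k(1-\la/\la_k)$ on $[1,\la_1)$, so its
logarithm is concave. That logarithm is $-\log\e+O(1)$ at both $\la_{1/2}$
and $\la_{3/4}$. On $[1,\la_{1/2}]$ it lies below the line through these
two values, which proves the second statement.

The outer roots enter through the bound
\begin{equation}
\label{Xi}
 \Xi(j):=\sum_{k\geq1}\rho_k(r/\la_k)^j\leq C\e^3e^{-\delta\e^2j}
 \qquad(\e^2j\geq8).
\end{equation}
To prove it, put $u_k=v_k/\e$. Convexity gives
$\theta'(v_k)\geq2\pi/v_1$, so $\rho_k\leq C\e^3u_k^2$. From
$\theta(v)\leq(t-2m)v+2mv^3/3$ we get $u_k\geq\delta k^{1/3}$. Also
$\la_k/r\geq1+\delta\e^2u_k^2$. So $(r/\la_k)^{j/2}$ is at most
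$e^{-\delta\e^2j}$, and by Bernoulli's inequality it is also at most
$(1+\delta u_k^2)^{-4}$. We use each bound once, and (\ref{Xi}) follows
from $\sum_ku_k^{-6}\leq C$.

We can now estimate the terms of (\ref{eqq}) and (\ref{eqB}). On
$[1,\infty)$ we have $|\psi_x/\zeta|\leq2(x+1)$ and
$|\vp_{x'}/\zeta|\leq2x'\la^{x'/2}$. Hence $|f_1|,|f_2|\leq C/\e$ on
$[1,r]$, and
\[
 |f_1(\la_k)|\leq C\e^{-1}(\la_k/r)^{n},\qquad
 |f_2(\la_k)|\leq C\e^{-1}(\la_k/r)^{N-n'+x'}.
\]
On the circle $|\la|=r$ the numbers $|w|^{\pm1}$ and $|w^*|^{\pm1}$ are at
most $1+|\zeta|$, so $|f_j|\leq C\e^{-1}e^{C|\zeta|/\e}$ there. Write
$If_j(\la_k)$ as an integral over this circle and split
$1/p=S/p+(1-S)/p$. The second part is holomorphic in the disc slit along
$[1,r]$, so its integral can be moved to the two sides of the slit. By
(\ref{Sbound}) and (\ref{pbound}),
\[
 |If_j(\la_k)|\leq C\e^{-2}\Big(\oint_{|\eta|=r}|f_jS|\,|d\eta|
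 +\int_1^r|f_j|\,d\eta\Big)\leq C\e^{-1}.
\]
For $R_l$ we use the identity
$\Omega\,(S^{-1}-S)/\zeta=1+\zeta^2D^2/4\la^m$. It allows us to replace
$1/\Omega$ by $(S^{-1}-S)/\zeta$ in the residues at the inner roots. Thus
\[
 R_l(\la_k)=p(\la_k)p(\la_l)\oint_{|\eta|=r}\frac{d\eta}{2\pi i}\,
 \frac{(\eta/r)^N}{(\la_k-\eta)(\la_l-\eta)}
 \left[\frac{2(1-S)}{\zeta p^2}+\frac{(1-S)^2}{S\zeta p^2}\right].
\]
The second term in the bracket is holomorphic in the slit disc, and we
again move its integral to the slit, where $|S|=1$. Both integrands are
then at most $C\e^{-1}|\la_1-\eta|^{-2}$. Hence
$|R_l(\la_k)|\leq C\e^{-3}$.

Let $\|q\|=\sup_k|q(\la_k)|$, which is finite because $q\in\cP$. Equation
(\ref{eqq}) gives
\[
 \|q\|\leq C\e^{-1}+C\e^{-3}\,\Xi(N)\|q\|+C\e^{-4}\,\Xi(n'-x').
\]
By (\ref{Xi}), $\|q\|\leq C/\e$ for large $L$. The sum in (\ref{eqB}) is
then at most
\[
 C\e^{-2}\big(\Xi(N-n)+\Xi(N)+\Xi(n'-x')\big)\leq C\e\,e^{-\delta L}
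\]
in absolute value. Since $r^{n-n'}\leq C$, this proves (\ref{window}).
Situation (A) of (\ref{window}) completes the proof of (\ref{main}).

We turn to the long time behavior. We normalize $A_1$ as in \cite{BFPS}.
Thus $\PP[A_1(\tau_j)\leq s_j\ (j=1,\dots,d)]$ is the Fredholm determinant
$\det(1-\K_{\Ai})$ on $\bigcup_j\{\tau_j\}\times(s_j,\infty)$, where, with
$T=\tau'-\tau$,
\begin{equation}
\label{KAi}
 \K_{\Ai}(\tau,\xi;\tau',\xi')
 =-\one_{T>0}\frac{e^{-(\xi-\xi')^2/4T}}{\sqrt{4\pi T}}
 +e^{T(\xi+\xi')+2T^3/3}\Ai(\xi+\xi'+T^2).
\end{equation}
For $\xi,\xi'>0$ we define two more kernels,
\begin{align}
 \cB_y(\tau,\xi;\tau',\xi')
 &=-\one_{T>0}\frac{e^{-(\xi-\xi')^2/4T}-e^{-(\xi+\xi')^2/4T}}{\sqrt{4\pi T}}
 +\frac2\pi\int_0^ye^{-Tu^2}\sin(u\xi)\sin(u\xi')\,du,
\label{Bes}\\
 \K_c(\tau,\xi;\tau',\xi')
 &=\cB_{y_{1/2}}(\tau,\xi;\tau',\xi')
 +\int_{\mathcal C}\frac{dz}{2\pi i}\,
 \frac{4e^{Tz^2}\sinh(z\xi)\sinh(z\xi')}{e^{2cz-z^3/3}-1}.
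\label{Kc}
\end{align}
As above, $y_\sigma$ is the positive root of $y^3/3+2cy=2\pi\sigma$. The
contour $\mathcal C$ consists of the two branches of
$\re z^2=-y_{1/2}^2$, $\re z\geq0$. They run from $\infty e^{-i\pi/4}$ to
$-iy_{1/2}$ and from $iy_{1/2}$ to $\infty e^{i\pi/4}$. Determinants of
$\cB_y$ and $\K_c$ are taken on $\bigcup_j\{\tau_j\}\times(0,s_j)$. The
kernel $\cB_y$ is the extended Bessel kernel of index $1/2$. Its
determinant describes the lowest path of Dyson's nonintersecting Brownian
motions at an absorbing wall \cite{TW}.

Our second main result lists the limits of (\ref{main}).
{\it Let $t\to\infty$, and let $m\geq1$, $n_j$ and $X_j$ depend on $t$.
Let $P$ be the probability (\ref{main}) and $c_t=(t/2-m)/t^{1/3}$. In
{\rm(i)--(iii)} assume $\e^2n_j\to\tau_j$, where $\tau_1<\cdots<\tau_d$.
\begin{itemize}
\item[\rm(i)] If $c_t\to\infty$, $\e=t^{-1/3}$ and
$c_t-\e X_j\to s_j\in\mathbb{R}$, then $P\to\det(1-\K_{\Ai})$.
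\item[\rm(ii)] If $c_t\to c\in\mathbb{R}$, $\e=t^{-1/3}$ and
$\e X_j\to s_j>0$, then $P\to\det(1-\K_c)$. The same limit holds for the
conditional probability with a finite window, provided
$\min(N_1,N_2)/t^{2/3}\to\infty$.
\item[\rm(iii)] If $c_t\to-\infty$, $m/t\to1/2$, $\e=(6m/t-3)^{1/2}$ and
$\e X_j\to s_j>0$, then $P\to\det(1-\cB_1)$.
\item[\rm(iv)] If $m/t\to\mu\in(1/2,\infty)$ and $n_j,X_j$ are fixed, then
$P\to\det(1-\Sigma_v)$ on the same finite set as in (\ref{main}). Here $v$
is the positive solution of $v=2\mu\arctan v$.
\end{itemize}}
\noindent
Every sequence of levels with $m/t$ bounded has a subsequence of one of
these four types. Statement (i) says that $\e(t/2-Y_n)=c_t-\e H_n$ has the
limit found in \cite{Sa} even under the conditioning. Its hypothesis
cannot be weakened, because this variable is less than $c_t$ whereas $A_1$
is unbounded.

We begin with (ii). Let $\e x\to\xi$, $\e x'\to\xi'$ and
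$\e^2(n'-n)\to T$. The de Moivre-Laplace theorem, applied to (\ref{Phi}),
and the substitution $u\to\e u$ in (\ref{Sigma}) show that
\begin{equation}
\label{SigmaB}
 \e^{-1}\Sigma_v\to\cB_y\qquad\text{whenever }\e\to0\text{ and }v/\e\to y.
\end{equation}
In the integral of (\ref{K}) put $\zeta=\e z$. Then
$G\to4e^{Tz^2}\sinh(z\xi)\sinh(z\xi')$, and $|G|\leq Ce^{C|z|}$ on
$\Gamma$. By (\ref{Sbound}), (\ref{limits}) and dominated convergence,
$\e^{-1}K\to\K_c$ uniformly for bounded $\xi,\xi'$. The determinant
involves $O(1/\e)$ points, so Hadamard's inequality gives the convergence
of the Fredholm series. Combined with (\ref{window}), the same inequality
gives
\begin{equation}
\label{detwindow}
 |\det(1-K_N)-\det(1-K)|\leq Ce^{-\delta\e^2\min(N_1,N_2)}
\end{equation}
when $\e^2\min(N_1,N_2)$ is large. This proves the statement about finite
windows.

For (iii) and (iv) write $v=v_{1/2}$, so that
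$2m/t=(v-\pi/t)/\arctan v$. This relation shows that $v$ is bounded and
that $0<2m/t-1\leq Cv^2$. In particular $tv^3\to\infty$. It then shows
that $v/\e\to1$ in (iii), and that $v$ has the stated limit in (iv). So it
suffices to prove that the integral in (\ref{K}) is $o(v)$, uniformly for
bounded $vx$, $vx'$ and $v^2|n-n'|$. We have
\[
 \theta'(v)\geq t\Big(1-\frac{v}{(1+v^2)\arctan v}\Big)\geq\delta tv^2 .
\]
Hence on $\Gamma$, by (\ref{modS}) and (\ref{geom}),
\[
 |S|\leq e^{-a\theta'(v)}\leq e^{-\delta tv^2a},\qquad |G|\leq Ce^{Ca/v}.
\]
On the part $a\leq v/2$ we have $|dw|\leq2|da|$ and
$|d\log S/d\zeta|=|2m/\la-t|\leq Ctv^2$. Since $S=-1$ at $a=0$, it stays
near $-1$ while $tv^2a$ is small, and beyond that $|S|\leq1-\delta$. So
$|1-S|\geq\delta$ on all of $\Gamma$, and the part $a\leq v/2$ contributes
$O(1/tv^2)$. On the remaining part $|\zeta|\leq4a$. With $\phi=|\arg\la|$,
its contribution is at most
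\[
 C\int_0^\pi e^{-\delta tv^2\sqrt\phi}\,\frac{d\phi}{\sqrt\phi}
 \leq\frac C{tv^2}.
\]
Both contributions are $o(v)$. This proves (iv), and with (\ref{SigmaB})
it proves (iii).

For (i) we use the circle $|w|=1-A\e$, where $A$ is a large constant. On
it $a\geq A\e$ and $|w^*|^2=|w|^2+4a\geq(1+A\e)^2$. Since $2m<t$, the
modulus of $S$ decreases with $a$, and so
$\log|S|\leq-2Ac_t+O(A^3)\to-\infty$. By the argument principle $1-S$ has
$m$ zeros inside the circle. They lie off the cut, so they are the inner
roots. Therefore (\ref{Kres}) becomes
\begin{align}
 K={}&-\one_{n<n'}\Phi_{n'-n}(x,x')\notag\\
 &+\oint\frac{dw}{2\pi i}\,
 \frac{(w^*)^{x'+m}\la^{n-n'}e^{-t\zeta}}{w^{x+m+1}}\cdot
 \frac{\big(1-(w/w^*)^{x+1}\big)\big(1-(w/w^*)^{x'}\big)}{1-S}.
\label{Ki}
\end{align}
Now put $\xi=c_t-\e x$ and $\xi'=c_t-\e x'$, which are bounded below. The
second fraction in (\ref{Ki}) is bounded, and it tends to $1$ for bounded
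$\xi,\xi'$. The first is at most $Ce^{-A(\xi+\xi')/2}$ at $w=1-A\e$. Along
the circle, the derivative in $a$ of the logarithm of its modulus is
\[
 \frac{2(x'+m+n-n')}{|w^*|^2}-t
 \leq\frac{t+O(\e^{-2})}{(1+A\e)^2}-t\leq-\e^{-2}
\]
if $A$ is large. So, with $w=(1-A\e)e^{i\e u}$, the integrand is at most
$Ce^{-A(\xi+\xi')/2-\delta u^2}$. It follows that $\e^{-1}$ times the
integral is at most $Ce^{-A(\xi+\xi')/2}$ and tends to
\[
 \int_{A+i\mathbb{R}}\frac{dz}{2\pi i}\,e^{z^3/3+Tz^2-(\xi+\xi')z},
\]
which is the second term of (\ref{KAi}). The de Moivre-Laplace theorem
gives the first term. The second binomial in (\ref{Phi}) is negligible
here because $\e(x+x')\to\infty$.

To pass to the determinants we need a tail bound on $\Phi$. By unimodality
of the binomial coefficients,
\[
 0\leq\Phi_k(x,x')\leq\oint\frac{dw}{2\pi i}\,w^{x'-x-1}\la^{-k}.
\]
On the circles $|w|=e^{\pm d\e}$ we have
$|\la|\geq(1-C\e^2)(1+\delta(\arg w)^2)$. Hence
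$\Phi_k\leq C\e\,e^{-d|\xi-\xi'|}$ for $k\asymp\e^{-2}$. Take
$A\geq2d+2$ and conjugate the block $(j,j')$ of the kernel by
$e^{j\xi-j'\xi'}$. Every entry is then at most $C\e\,e^{-\xi}$. Hadamard's
inequality and dominated convergence finish the proof of (i).

Our third main result concerns the process behind the kernel $\K_c$. Let
$F_c(s)$ be the determinant $\det(1-\K_c)$ for a single point, taken on
$(0,s)$.
{\it For every real $c$ there is a stationary process $A^{(c)}$ with
values in $(-\infty,c)$ such that, for $\tau_1<\cdots<\tau_d$ and $s_j>0$,
\begin{equation}
\label{Ac}
 \PP[A^{(c)}(\tau_j)\leq c-s_j\ (j=1,\dots,d)]=\det(1-\K_c).
\end{equation}
It is the limit in finite-dimensional distributions of $A_1$ conditioned
to stay below $c$ on $[-L_1,L_2]$, as $L_1,L_2\to\infty$. For fixed
$s_1,s_2>0$ and $T\to\infty$,
\begin{equation}
\label{decay}
 \frac{\PP[A^{(c)}(0)\leq c-s_1,\ A^{(c)}(T)\leq c-s_2]}{F_c(s_1)F_c(s_2)}
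 =1+\left(\frac{24\,\chi(s_1)\chi(s_2)}{y_1^2+2c}+o(1)\right)e^{-6\pi T/y_1}.
\end{equation}
Here $y_1$ is the positive root of $y^3+6cy=6\pi$, and
\[
 \chi(s)=\big\langle e_0,(1-\K_c)^{-1}e_1\big\rangle_{L^2(0,s)},\qquad
 e_0(\xi)=\frac{\sinh(\sqrt{6c}\,\xi)}{\sqrt{6c}},\qquad
 e_1(\xi)=\sin(y_1\xi),
\]
with $e_0(\xi)=\xi$ for $c=0$. The function $\chi$ vanishes at most on a
discrete set.}

The proof uses two published facts about $A_1$. The first is that it has
continuous paths and that, without conditioning,
$t^{-1/3}(t/2-Y_{\lfloor\tau t^{2/3}\rfloor})$ converges to it in law,
uniformly on compact sets \cite[Section 3]{MQR}. The convergence and the
tightness of local H\"older norms are stated there for the height as a
function of the site. They carry over because $Y_n$ is the height at the
site $-2n+t/2+O(t^{1/3})$ and the model is invariant under even shifts.
The second fact is that, after an increasing affine rescaling,
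point-to-line last passage times with independent exponential weights
converge to $A_1$ in finite-dimensional distributions; see
\cite[(2.5)]{BBF}.

Last passage times are increasing convex functions of the weights. So
their joint distribution functions are log-concave by Pr\'ekopa's theorem
\cite{Pre}, and events that bound them from above are positively
correlated by Harris' inequality. Both properties pass to $A_1$, and by
continuity of the paths to its maxima over intervals. The one-point
distribution function of $A_1$ is continuous and positive \cite{FS}. Hence
the maximum over a short enough interval is below any given level with
positive probability. By positive correlation the same is true on every
bounded interval. The distribution function of such a maximum is thus
positive and log-concave, and so it is continuous.

We may therefore let $t\to\infty$ in the conditional probability for the
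TASEP, with $m=\lfloor t/2-ct^{1/3}\rfloor$ and
$N_j=\lfloor L_jt^{2/3}\rfloor$. By (ii) and (\ref{detwindow}), for large
$L_1$ and $L_2$,
\begin{equation}
\label{condA}
 \PP\Big[A_1(\tau_j)\leq c-s_j\ (j=1,\dots,d)\;\Big|\;
 \max_{[-L_1,L_2]}A_1\leq c\Big]
 =\det(1-\K_c)+O\big(e^{-\delta\min(L_1,L_2)}\big).
\end{equation}
In particular $F_c$ is nonnegative, nonincreasing and log-concave on
$s\geq0$. It is also entire, with $F_c(0)=1$, because the kernel at equal
$\tau$ is entire in $\xi,\xi'$. So $F_c$ has no zero on $s\geq0$, and
$\chi$ is well defined and real analytic. Since $\chi(s)\sim y_1s^3/3$ as
$s\to0$, its zeros are isolated.

Next we prove (\ref{decay}) with the two-point determinant in the
numerator. Put $\nu=-z^2$ and
$f(\nu)=4e^{-T\nu}\sin(\sqrt\nu\,\xi)\sin(\sqrt\nu\,\xi')$, where $T$ may
have either sign. For real $\ell\neq0$ let
\[
 \cT(\ell)=\frac1{2\pi}\int_0^{\sqrt{\max(\ell,0)}}f(u^2)\,du
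 -\int_{\re z^2=-\ell,\ \re z\geq0}\frac{dz}{2\pi i}\,
 f(-z^2)\frac{\cS}{1-\cS}.
\]
The contour is oriented upwards, and $\ell$ is chosen so that it meets no
pole. Then $\cT(y_{1/2}^2)$ is $\K_c$ without its Gaussian term. We apply
the residue theorem as we did after (\ref{Kres}), using the cubic decay of
$\cS$ at the far ends. It shows that $\cT(\ell')-\cT(\ell)$ is the sum of
the residues of
\[
 f(\nu)\,\frac{\cot(\vartheta(\sqrt\nu)/2)}{4\sqrt\nu}\,d\nu
\]
in the strip $\ell<\re\nu<\ell'$. The poles are $-6c$ and the roots of
$\nu(\nu+6c)^2=(6\pi k)^2$ for $k\geq1$. One root of this cubic is
$y_k^2$. The other two either have real part $-6c-y_k^2/2$ or lie in the
interval $(0,-6c)$, and the latter happens only for finitely many $k$. So
the poles nearest to the line $\re\nu=y_{1/2}^2$ are $y_1^2$ on the right
and $-6c$ on the left, each separated from the rest by a gap. Their
residues are $f(\nu)/(\nu+2c)$ and $3f(\nu)/2\nu$ respectively.

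For $T>0$ the Gaussian term of $\K_c$ equals
$-\frac1{2\pi}\int_0^\infty f(u^2)\,du$. We move $\ell$ just past $y_1^2$
for one off-diagonal block and just past $-6c$ for the other. As
$T\to\infty$, uniformly for bounded $\xi,\xi'$, this gives
\begin{align*}
 \K_c(0,\xi;T,\xi')&=-e^{-y_1^2T}
 \Big(\frac{4e_1(\xi)e_1(\xi')}{y_1^2+2c}+o(1)\Big),\\
 \K_c(T,\xi;0,\xi')&=e^{-6cT}\big(6e_0(\xi)e_0(\xi')+o(1)\big).
\end{align*}
In terms of the blocks $\K^{jj'}$ of $\K_c$, the two-point determinant is
\[
 F_c(s_1)F_c(s_2)
 \det\big(1-(1-\K^{11})^{-1}\K^{12}(1-\K^{22})^{-1}\K^{21}\big).
\]
We expand the last determinant to first order. Since the diagonal blocks
are symmetric and $y_1^2+6c=6\pi/y_1$, we obtain the right side of
(\ref{decay}).

Finally we check that no mass escapes to $-\infty$ in (\ref{condA}). If
$F_c$ were identically $1$, then by (\ref{condA}) so would be the
two-point determinant. This contradicts the expansion just proved. Hence
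$F_c(s_0)<1$ for some $s_0>0$, and log-concavity gives
$F_c(s)\leq F_c(s_0)^{s/s_0}\to0$ as $s\to\infty$. The limits in
(\ref{condA}) therefore form a consistent family of probability
distributions. The family is stationary because $\K_c$ depends on
$\tau,\tau'$ only through $\tau'-\tau$. This completes the proof.

Two remarks are in order. A diagonal argument combines (ii) with (i) and
(iii). It shows that $A^{(c)}$ tends to $A_1$ as $c\to\infty$, and that
$\sqrt{6|c|}\,\big(c-A^{(c)}(\tau/6|c|)\big)$ tends to the lowest Dyson
path with kernel $\cB_1$ as $c\to-\infty$, both in finite-dimensional
distributions. The second limit is in line with the Dyson-type dynamics
found in \cite{PSS} for the exclusion process on a ring conditioned on a
very large current. Also, the factor $\cS/(1-\cS)$ in (\ref{Kc}) occurs in
the formula of \cite[(1.7)]{FL} for the derivative of the decay rate. Here
the same factor determines all the finite-dimensional distributions.

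In conclusion, the flat TASEP surface remains exactly solvable when it is
conditioned to lie above any level along the whole line. The Airy$_1$
kernel is the end point of a family $\K_c$ whose other end is the kernel
of Dyson's Brownian motion at a wall. For every finite $c$ the two-point
distribution factorizes exponentially, with correlation length
$y_1/6\pi$, in contrast with the superexponential decay for $A_1$. We have
treated one time and the alternating initial condition. Correlations
between different times, and the universality of $\K_c$ beyond the TASEP,
are left open.

\end{document}
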